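# A Spectral Pilot Pattern Design Criterion for Sparse Channel Estimation in OFDM Systems with Fixed and Random Taps

Claude

*Autonomous unpublished manuscript*

***Abstract*—Once the support of a sparse channel has been recovered, the worst-case estimation error is set by the smallest eigenvalue of a Gramian submatrix. Tsai, Chu and Huang bounded this eigenvalue by a weighted coherence. With $P$ pilots and $L\ge 2P$ candidate taps, their bound is vacuous beyond about $\sqrt{2P}$ active taps. We give a computable bound for channels that have $s$ arbitrary fixed taps and whose other taps are active independently with probability $p\le1/2$. For $p=0$ it is at least as strong as theirs for every pattern. For $p>0$ it holds with probability at least $1-1/L$, up to a small additive loss, provided that $s+1$ times the squared coherence is below $\exp(-C\sqrt{\ln L})$, where $C$ depends on the loss. For patterns that form tight frames, with $L\ge2P$ and no fixed taps, the bound is asymptotically exact and allows the mean number of taps to be any fixed fraction of $P$ below one.**

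*Index Terms*—Compressed sensing (CS); orthogonal frequency division multiplexing (OFDM); sparse channel; pilot design; random submatrices.

## I. Introduction

An OFDM receiver can use compressed sensing (CS) to estimate a long sparse channel from few pilots. The pilot pattern determines the measurement matrix. A designer therefore needs a metric that can be computed for a given pattern and that guarantees a small error.

The classical metric is the mutual coherence [2]. Tsai, Chu and Huang [1] replaced it by a weighted sum of the largest squared correlations. Their main theorem bounds the error of orthogonal matching pursuit (OMP) when the support is recovered correctly. With $P$ pilots and $L\ge2P$ candidate taps, neither metric reaches past $O(\sqrt P)$ active taps. Larger sparsities are possible for random patterns [3] and for specially constructed matrices [4], but those results do not evaluate a given pattern. For general random matrices, certifying restricted isometry in that range is believed to be hard [5].

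More is known when tap positions are random, as they are in the simulations of [1]. Let $p$ be the probability that a tap is active, and let $\Lambda$ be the squared spectral norm of the measurement matrix. Tropp [6] proved good conditioning when both $p\Lambda$ and the coherence are at most small multiples of $1/\ln L$; see also [7], [8]. Random paving [9] removes the logarithm for bounded $\Lambda$, but only for small $p$ and without a sharp constant. A recent linear-sparsity recovery guarantee [10] requires random rows as well. Haikin, Zamir and Gavish [11] observed numerically that random subsets of many deterministic tight frames have MANOVA spectra. The limiting eigenvalue *distribution* was established in several settings [12]–[14]. Such a limit does not exclude an outlying eigenvalue, so it does not bound the worst-case error.

In this work, we derive one bound that covers fixed and random taps together (Theorem 1). Without random taps it implies the main theorem of [1]. Without fixed taps, and for small coherence, it says that the smallest eigenvalue is with high probability at least
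$$\left(\sqrt{1-p}-\sqrt{p(\Lambda-1)}\right)^2-o(1),\qquad p\le \tfrac12,\quad p\Lambda<1 .$$
Compared with [6], the coherence assumption is stronger, but the logarithm is gone and the constant is sharp. Indeed, Theorem 2 gives a matching converse for tight frames with $L\ge2P$. To our knowledge, this convergence of the smallest eigenvalue is new even for equiangular tight frames.

The linear range of sparsity concerns most supports, not all of them. As in [1], correct support recovery is assumed.

The proof runs Gaussian elimination in random order and treats it as a matrix martingale, a viewpoint due to Kyng and Sachdeva [15]. The mean-zero choice of reciprocal pivots is the coherent potential approximation [16]. The transition between fixed and random taps has the form known from spiked random matrices [17].

## II. Preliminaries

### A. System Model

There are $N$ subcarriers, $L\le N$ candidate taps, and a set $\Omega$ of $P$ equal-power pilots. After normalization the receiver observes
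$$\tilde{\mathbf R}=\mathbf\Phi\mathbf h+\tilde{\mathbf v}.$$
Up to unimodular row factors, $\mathbf\Phi$ has entries $P^{-1/2}e^{-2\pi \mathrm{i} k\ell/N}$ for $k\in\Omega$ and $0\le\ell<L$.

The Gramian $\mathbf G=\mathbf\Phi^H\mathbf\Phi$ is Toeplitz with unit diagonal. Let $\tilde\phi_m$ be the entry on its $m$-th superdiagonal, and list these entries as $|\phi'_1|\ge\dots\ge|\phi'_{L-1}|$. Put
$$\mu=|\phi'_1|,\qquad \Lambda=\|\mathbf G\|\ge L/P ,$$
where $\|\cdot\|$ is the spectral norm. The pattern is *tight* if $\mathbf\Phi\mathbf\Phi^H=(L/P)\mathbf I$.

Fix an arbitrary set $F$ of $s<L$ taps, and let $Q$ be its complement. The random set $\Theta$ contains each tap of $Q$ independently with probability $p$. The channel is supported in $\Delta=F\cup\Theta$. The case $p=0$ is the setting of the theorem in [1].

### B. CS-based Reconstruction

Write $\mathbf G_\Delta$ for the principal submatrix on $\Delta$, with the convention $\lambda_{\min}(\mathbf G_\emptyset)=1$. If OMP recovers the correct support, its output is the least-squares estimate on that support. Hence
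$$\|\mathbf h-\hat{\mathbf h}_{OMP}\|_2^2\le \|\tilde{\mathbf v}\|_2^2/\lambda_{\min}(\mathbf G_\Delta). \tag{1}$$
For least squares on $\Delta$, the factor $1/\lambda_{\min}(\mathbf G_\Delta)$ is attained by some noise vector.

### C. Two Known Inequalities

The first is the rearrangement inequality [18, Theorem 373]. Let $x,c$ be finitely supported nonnegative sequences on $\mathbb Z$ with $c_m=c_{-m}\le c_0$. Then
$$\sum_{i,j}x_ix_jc_{i-j}\le\sum_{i,j}x_i^+x_j^+c^*_{i-j}. \tag{2}$$
Here $x^+$ and $c^*$ are the rearrangements with $x_0^+\ge x_1^+\ge x_{-1}^+\ge\cdots$ and $c^*_0\ge c^*_1=c^*_{-1}\ge\cdots$.

The second is the matrix Freedman inequality [19]. Let $X_u$ be $d\times d$ Hermitian martingale differences. Suppose that almost surely $\|X_u\|\le R$ and $\|\sum_u \mathbb E[X_u^2\mid\text{past}]\|\le\sigma^2$. Then
$$\Pr\Big\{\Big\|\sum_uX_u\Big\|\ge x\Big\}\le2d\exp\Big(-\frac{x^2}{2\sigma^2+2Rx/3}\Big). \tag{3}$$

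## III. Proposed Pilot Pattern Design Criterion

### A. Conventional Pilot Pattern Design Criteria

For $S$ active taps, the coherence bound is $\lambda_{\mathbb M}=1-(S-1)\mu$. The bound of [1] is
$$\lambda_{\mathbb W}=1-\sqrt{2\mathbb W_S(1-1/S)}\ \ge\lambda_{\mathbb M},\qquad \mathbb W_S=\sum_{m=1}^{S-1}(S-m)|\phi'_m|^2 .$$

Both have a limited range. Since $|\phi'_m|$ and $(S-m)_+/(L-m)$ are nonincreasing in $m$,
$$\frac{2\mathbb W_S}{S(S-1)}\ge\frac{2\mathbb W_L}{L(L-1)}\ge\frac{\operatorname{tr}\mathbf G^2-L}{L(L-1)}\ge\frac{L-P}{P(L-1)} .$$
Thus $\lambda_{\mathbb W}\le0$ for every pattern when $L\ge2P$ and $S\ge1+\sqrt{2P}$.

### B. Properties of the Measurement Matrix

Let $\mathbb T_s$ be the largest eigenvalue of the $s\times s$ symmetric Toeplitz matrix with first row $(0,|\phi'_1|,\dots,|\phi'_{s-1}|)$. Set $\mathbb T_0=0$.

**Lemma 1:** For every set $F$ of $s\ge1$ taps,
$$\|\mathbf G_F-\mathbf I\|\le\mathbb T_s\le\sqrt{2\mathbb W_s(1-1/s)}.$$

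*Proof:* Let $z$ be a unit vector supported on $F$. Apply (2) with $x_i=|z_i|$, $c_0=\mu$ and $c_{\pm m}=|\tilde\phi_m|$ for $0<m<L$. Subtract the diagonal contribution $\mu$ from both sides. Since $x^+$ is supported on $s$ consecutive integers, this gives $|z^H(\mathbf G-\mathbf I)z|\le\mathbb T_s$.

The eigenvalues of the Toeplitz matrix sum to zero, and their squares sum to $2\mathbb W_s$. As in [20], Cauchy–Schwarz gives $\mathbb T_s^2\le(s-1)(2\mathbb W_s-\mathbb T_s^2)$. ∎

The next lemma converts an eigenvalue count into a bound on $\mathbf G_\Delta$. Let $\Pi_\Delta$ be the coordinate projection onto $\Delta$.

**Lemma 2:** Let $\Delta\ne\emptyset$, $b>\Lambda$ and $\gamma>0$. If $\mathbf G-b\mathbf I+\gamma\Pi_\Delta$ has at least $|\Delta|$ positive eigenvalues, then
$$\lambda_{\min}(\mathbf G_\Delta)>(b-\Lambda)(b/\gamma-1).$$
For tight patterns the converse also holds.

*Proof:* Put $K=b\mathbf I-\mathbf G\succ0$. The matrix $\gamma\Pi_\Delta-K$ is congruent to $\gamma K^{-1/2}\Pi_\Delta K^{-1/2}-\mathbf I$. The nonzero eigenvalues of $K^{-1/2}\Pi_\Delta K^{-1/2}$ are those of $(K^{-1})_\Delta$. So the hypothesis is equivalent to $(K^{-1})_\Delta\succ\gamma^{-1}\mathbf I$.

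Convexity of $g\mapsto1/(b-g)$ on $[0,\Lambda]$ gives
$$K^{-1}\preceq b^{-1}\big(\mathbf I+\mathbf G/(b-\Lambda)\big).$$
Equality holds for a tight pattern, since the spectrum of $\mathbf G$ then lies in $\{0,\Lambda\}$. Restricting to $\Delta$ proves both claims. ∎

### C. Upper Bound of Reconstruction Error

The following lemma supplies the eigenvalue count. It is the main step of the paper.

**Lemma 3:** There is an absolute constant $C_0$ with the following property. Let $1/L\le\eta\le1/4$, $\mu>0$, and
$$(s+1)\mu^2\le\exp\Big(-C_0\sqrt{\ln L\,\ln(1/\eta)}\Big). \tag{4}$$
Let $t_k$, $k\in Q$, be independent real random variables with mean $0$, variance $1$ and $0<|t_k|\le\kappa$. Let $B$ be an $L\times L$ Hermitian matrix with zero diagonal such that, for all $i,j$,
$$\sum_{l\in Q}|B(i,l)|^2\le1-\eta,\quad |B(i,j)|\le\frac{\mu}{\eta\kappa},\quad \|B_{QQ}\|\le\frac\kappa\eta,\quad\|B_{FQ}\|\le\frac2\eta. \tag{5}$$
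Then, with probability at least $1-1/L$, there are real numbers $d_k$ and a Hermitian matrix $Y$ with $\kappa|d_k|\le\eta/2$ and $\kappa\|Y\|\le\eta/2$ such that
$$B+\operatorname{diag}\big(\kappa^{-1}\text{ on }F;\ t_k^{-1}-d_k\text{ on }Q\big)$$
is congruent to $\operatorname{diag}(t_k^{-1})_{k\in Q}\oplus(\kappa^{-1}\mathbf I+B_{FF}+Y)$.

*Proof:* Write $n=|Q|$, $\ell=\ln L$ and $\nu=\ln(1/\eta)$. Note that $1<\nu\le\ell$ and $\kappa\ge1$.

*1) The elimination.* Draw $k_1,\dots,k_U$ independently and uniformly from $Q$, where $U=\lceil3n\ell\rceil\le4n\ell$. Put $Q_u=Q\setminus\{k_1,\dots,k_u\}$ and $B_0=B$.

Given $B_u$, form $A_u$ by setting to zero its diagonal and all its rows and columns outside $F\cup Q_u$. Let $a_k$ be column $k$ of $A_u$, and define
$$B_{u+1}=B_u-t_ka_ka_k^H,\qquad k=k_{u+1}. \tag{6}$$
A repeated index has $a_k=0$. For a new index, $t_k$ is independent of the past. Hence $B_u$ is a martingale.

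Set $d_k=B_U(k,k)$ and $Y=(B_U-B)_{FF}$. The entry $B_u(k,k)$ stops changing once $k$ is drawn.

Suppose that $Q_U=\emptyset$. Apply symmetric Gaussian elimination to the matrix in the statement, taking the indices in order of first appearance. By induction, the pivot at $k$ is $B_u(k,k)+t_k^{-1}-d_k=t_k^{-1}$, and the Schur complement update is (6). This proves the congruence. It remains to bound $d_k$ and $Y$.

*2) Parameters and stopping.* For a large absolute constant $C_1$, put
$$\Gamma=e^{C_1\sqrt{\ell\nu}},\quad \delta=\Gamma^2\mu,\quad M=\frac{\Gamma\mu}{\kappa},\quad\zeta=\frac{\eta}{4\ell},\quad q=4\big\lceil\sqrt{\ell/\nu}\,\big\rceil .$$
Take $C_0=10C_1$. Then
$$(s+1)\delta^2\le\Gamma^{-6},\qquad \Gamma\ge(e\ell/\eta)^{C_1/3},\qquad \kappa M\le\delta .$$
For large $C_1$, (3) has the following consequence.

$(\ast)$ If $d\le L$ and $R,\sigma^2\le1/\Gamma$, then $\|\sum X_u\|<\zeta$ except with probability $L^{-9}$.

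Define deterministic sequences by
$$w_0=1-\eta,\qquad \rho_u=w_u+\zeta,\qquad\theta_u=1-\frac{1-\rho_u}{n},\qquad w_{u+1}=\theta_uw_u .$$
Then $0<\rho_u<1$ and $0<\theta_u<1$. The numbers $x_u=1-w_u\in[\eta,1]$ satisfy $w_ux_u/(2n)\le x_{u+1}-x_u\le x_u$. It follows that $w_u/n\le4\ln(x_{u+1}/x_u)$, and therefore
$$\sum_{u<U}\rho_u/n\le4\nu+4\ell\zeta\le5\nu. \tag{7}$$

Let $J$ be diagonal with entries $\kappa$ on $F$ and $1$ on $Q$. Put $\hat B_u=J(B_u-\Pi_FB\Pi_F)J$ and $y_i(u)=\sum_{l\in Q}|A_u(i,l)|^2$. Call time $u$ *good* if
$$\text{(a) }\ \|\hat B_u\|\le\Gamma\kappa,\qquad\text{(b) }\ \max_{i,j}|A_u(i,j)|\le M,\qquad\text{(c) }\ \max_iy_i(u)\le\rho_u .$$
By (5), $\|\hat B_0\|\le3\kappa/\eta$ and time $0$ is good. Let $\tau$ be the first time that is not good, or $U$ if there is none. All processes below are stopped at $\tau$.

At a good time, for $k\in Q$,
$$\|a_k\|_2^2\le\|Ja_k\|_2^2\le\rho_u+s\delta^2\le2\rho_u,\qquad\|(A_u)_{QQ}\|\le2\Gamma\kappa,\qquad\|(A_u)_{FQ}\|\le\Gamma. \tag{8}$$
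We shall also use the elementary bound
$$(c+x)^{q-2}\le3c^{q-2}+(qx)^{q-2}\qquad(c,x\ge0), \tag{9}$$
which follows by comparing $c$ with $(q-1)x$.

*3) Condition (a).* Fix $u<\tau$. The increment of $\hat B=\hat B_u$ is $X=-t_k(Ja_k)(Ja_k)^H$, of norm $x\le2\kappa$. If it is nonzero, let $z$ be the unit vector along $Ja_k$.

Expand $\operatorname{tr}(\hat B+X)^q$ into words. A word with $j\ge1$ factors $X$ has trace of modulus $x^j\prod_i|z^H\hat B^{m_i}z|$, where $\sum m_i=q-j$. Hölder's inequality for the spectral measure of $z$ bounds this by $x^jz^H|\hat B|^{q-j}z$. By (9), the words with $j\ge2$ therefore contribute at most
$$\frac{q^2}2x^2z^H(|\hat B|+x\mathbf I)^{q-2}z\le\frac{q^2}2t_k^2\|Ja_k\|_2^2\,(Ja_k)^HH(Ja_k),$$
where $H=3|\hat B|^{q-2}+(2q\kappa)^{q-2}\mathbf I$. The words with $j=1$ have conditional mean zero.

Let $V$ have columns $Ja_k$, $k\in Q$. It is obtained from $\hat B$ by removing the diagonal and applying coordinate projections. Hence $\|V\|_q\le2\|\hat B\|_q$ in Schatten norm.

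Put $\Xi_u=\operatorname{tr}\hat B_u^q+L(2q\kappa)^q$. Then $\|H\|_{q/(q-2)}\le4\Xi_u^{1-2/q}$. By (8) and Hölder's inequality,
$$\mathbb E[\Xi_{u+1}-\Xi_u\mid\text{past}]\le\frac{q^2\rho_u}{n}\operatorname{tr}(HVV^H)\le\frac{16q^2\rho_u}n\,\Xi_u .$$
With (7), this gives $\mathbb E\,\Xi_\tau\le e^{80q^2\nu}\,2L(3q\kappa/\eta)^q$.

Now $q^2\nu\le64\ell$, $(3q/\eta)^q=L^{O(1)}$ and $\Gamma^q\ge L^{4C_1}$. By Markov's inequality, (a) fails at $\tau$ with probability at most $L^{-4}$.

*4) Condition (b).* Put $m_0=\mu/(\eta\kappa)$ and $\Xi'_u=\sum_{i,j}|A_u(i,j)|^q+L^2m_0^q$.

At a step $u<\tau$, an off-diagonal entry $c=A_u(i,j)$ becomes either $0$ or $c-t_kw$, where $w=A_u(i,k)A_u(k,j)$. Here $|t_kw|\le\kappa M^2\le m_0/q$. Taylor's formula and (9) give
$$\mathbb E_{t_k}|c-t_kw|^q\le|c|^q+\frac{q^2}2|w|^2\big(3|c|^{q-2}+m_0^{q-2}\big).$$

Let $W$ be the matrix with entries $|A_u(i,j)|^2$. Summing $|w|^2$ over $k\in Q$ gives the $(i,j)$ entry of $W\Pi_QW$. By (c) and (8), all row and column sums of $W\Pi_Q$ are at most $2\rho_u$. So $W\Pi_Q$ has norm at most $2\rho_u$ as an operator on $\ell_{q/2}$. The entrywise $\ell_{q/2}$ norm of $W\Pi_QW$ is thus at most $2\rho_u(\Xi'_u)^{2/q}$. Hölder's inequality yields
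$$\mathbb E[\Xi'_{u+1}-\Xi'_u\mid\text{past}]\le\frac{4q^2\rho_u}{n}\,\Xi'_u .$$
Hence $\mathbb E\,\Xi'_\tau\le2L^2e^{20q^2\nu}m_0^q$. Since $M/m_0=\eta\Gamma$, (b) fails at $\tau$ with probability at most $L^{-4}$.

*5) Condition (c).* Fix $i$ and $u<\tau$, and put $g_k=\sum_{l\in Q}A_u(k,l)A_u(l,i)$. Expanding the squares in (6) gives $y_i(u+1)\le y_i(u)+\xi$, where
$$\xi=|A_u(i,k)|^2\big(t_k^2y_k(u)-1\big)-2t_k\operatorname{Re}\big(A_u(i,k)g_k\big).$$
This also holds when $k=i$, or when $i$ or $k$ has already been eliminated, since then $\xi=0$. By (c),
$$\mathbb E[\xi\mid\text{past}]\le-\frac{1-\rho_u}{n}\,y_i(u).$$

By (c) and (8), $|g_k|\le1$ and $\sum_{k\in Q}|g_k|^2\le4\Gamma^2\kappa^2y_i(u)$. Using $\mathbb Et_k^4\le\kappa^2$, we obtain $|\xi|\le3\delta$ and
$$\mathbb E[\xi^2\mid\text{past}]\le\frac2n\sum_{k\in Q}\Big(2\kappa^2|A_u(i,k)|^4+4|A_u(i,k)|^2|g_k|^2\Big)\le\frac{36\delta^2\rho_u}n .$$

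Let $\xi'_{u+1}=\xi-\mathbb E[\xi\mid\text{past}]$ for $u<\tau$, and $\xi'_{u+1}=0$ afterwards. Iterating, for $v\le\tau$,
$$y_i(v)\le w_v+\sum_{u=1}^v\theta_u\cdots\theta_{v-1}\,\xi'_u .$$
For fixed $i$ and $v$, the sum satisfies $(\ast)$ with $R=6\delta$ and $\sigma^2=180\nu\delta^2$. There are at most $4L^3$ pairs $(i,v)$. So (c) fails at $\tau$ with probability at most $4L^{-6}$.

*6) The diagonal and the fixed block.* For $i\in Q$, the stopped martingale $\kappa B_u(i,i)$ has increments at most $\delta^2$. Its total conditional variance is at most $5\nu\delta^2$.

The stopped martingale $\kappa(B_u-B)_{FF}$ has increments of norm at most $s\delta^2$. Their conditional second moments are dominated by $(s\delta^2/n)(A_u)_{FQ}(A_u)_{FQ}^H$. By (8), their sum has norm at most $4\ell s\delta^2\Gamma^2$.

Thus $(\ast)$ applies to each of these at most $L+1$ martingales.

Finally, $\Pr\{Q_U\ne\emptyset\}\le L^{-2}$. All the failure probabilities together are less than $1/L$. Outside these events, time $\tau$ is good, so $\tau=U$. Then $\kappa|d_k|$ and $\kappa\|Y\|$ are at most $\zeta\le\eta/2$. ∎

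### D. Proposed Pilot Pattern Design Criterion

Define
$$\alpha_0=\sqrt{\frac{p(\Lambda-1)}{1-p}},\qquad f(a)=(1-p)(1-a)\Big(1-\frac{\alpha_0^2}a\Big)\quad(\alpha_0\le a\le1),$$
with $0/0=0$. On this interval $-1\le f'\le0$, and
$$f(\alpha_0)=\Big(\sqrt{1-p}-\sqrt{p(\Lambda-1)}\Big)^2 .$$
The proposed criterion is to maximize
$$\lambda_{\mathbb F}=f\big(\max\{\mathbb T_s,\alpha_0\}\big) \tag{10}$$
among patterns of small coherence. Evaluating it takes two eigenvalue computations.

**Theorem 1:** Take any pilot pattern, any set $F$ of $s$ taps, and $0\le p\le1/2$, with $\max\{\mathbb T_s,\alpha_0\}<1$. Assume that OMP recovers the correct support.

1) If $p=0$ and $s\ge1$, then
$$\|\mathbf h-\hat{\mathbf h}_{OMP}\|_2^2\le\|\tilde{\mathbf v}\|_2^2/\lambda_{\mathbb F},$$
and $\lambda_{\mathbb F}=1-\mathbb T_s\ge\lambda_{\mathbb W}\ge\lambda_{\mathbb M}$ with $S=s$.

2) Let $p>0$. Suppose that $\eta\in[1/L,1/4]$ satisfies (4) and $2\eta<\lambda_{\mathbb F}$. With probability at least $1-1/L$ over $\Theta$, we have $\lambda_{\min}(\mathbf G_\Delta)\ge\lambda_{\mathbb F}-2\eta$. On this event, for all channels supported in $\Delta$ and all noise vectors,
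$$\|\mathbf h-\hat{\mathbf h}_{OMP}\|_2^2\le\frac{\|\tilde{\mathbf v}\|_2^2}{\lambda_{\mathbb F}-2\eta}. \tag{11}$$

*Proof:* Part 1 follows from (1) and Lemma 1. In part 2 we may assume $\mu>0$, since otherwise $\mathbf G=\mathbf I$. Put $a=\max\{\mathbb T_s,\alpha_0\}$. The only properties of $F$ that we use are
$$\lambda_{\min}(\mathbf G_F)\ge1-a,\qquad\|\mathbf G_F\|\le2, \tag{12}$$
and both follow from Lemma 1.

Let $\kappa=\sqrt{(1-p)/p}\ge1$. Put $t_k=\kappa$ for $k\in\Theta$, and $t_k=-1/\kappa$ for the other $k\in Q$. These variables have mean $0$ and variance $1$. For any $\alpha\in[\alpha_0+\eta,1]$, put
$$B=(\mathbf G-\mathbf I)/(\alpha\kappa).$$

We check (5), noting that $\Lambda-1=\alpha_0^2\kappa^2\le\kappa^2$.

- Since $\mathbf G^2\preceq\Lambda\mathbf G$, each row of $B$ has squared norm at most $\alpha_0^2/\alpha^2\le1-\eta$.
- The entry bound holds because $\alpha\ge\eta$.
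- We have $\|\mathbf G-\mathbf I\|\le\kappa^2$, which bounds $\|B_{QQ}\|$.
- We have $\|\mathbf G_{FQ}\|^2\le\|\mathbf G_F\|\Lambda\le4\kappa^2$, which bounds $\|B_{FQ}\|$.

Apply Lemma 3 and multiply by $\alpha\kappa$. With probability at least $1-1/L$, we obtain a Hermitian matrix $Z$ within $\alpha\eta/2$, in norm, of
$$Z_\alpha=\mathbf G-(1+\alpha\kappa^2)\mathbf I+(\alpha/p)\Pi_\Delta .$$
Writing $n_+$ for the number of positive eigenvalues, it satisfies
$$n_+(Z)=|\Theta|+n_+\big(\mathbf G_F-(1-\alpha)\mathbf I+Y'\big),\qquad\|Y'\|\le\eta/2. \tag{13}$$

For the matrix $Z_\alpha+\epsilon\mathbf I$, the parameters of Lemma 2 are $b=1+\alpha\kappa^2-\epsilon$ and $\gamma=\alpha/p$. Its threshold equals
$$\lambda(\alpha,\epsilon)=(1-\alpha-\epsilon)\Big[(1-p)\Big(1-\frac{\alpha_0^2}\alpha\Big)-\frac{p\epsilon}\alpha\Big]. \tag{14}$$
The condition $b>\Lambda$ holds exactly when the bracket is positive.

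Choose $\alpha=a+\eta$ and $\epsilon=\alpha\eta/2$. Since $f(a)>2\eta$, we have $\alpha<1$, and both factors of (14) are positive. By (12) and (13), $n_+(Z)=|\Delta|$. Also $Z_\alpha+\epsilon\mathbf I\succeq Z$. For $\Delta\neq\emptyset$, Lemma 2 now gives
$$\lambda_{\min}(\mathbf G_\Delta)\ge\Big(1-a-\frac{3\eta}2\Big)\Big[(1-p)\Big(1-\frac{\alpha_0^2}a\Big)-\frac\eta2\Big]\ge f(a)-2\eta .$$
The case $\Delta=\emptyset$ is trivial. Inequality (11) follows from (1). ∎

If $(s+1)\mu^2\le L^{-\beta}$ for a fixed $\beta\in(0,1]$, then for large $L$ condition (4) holds with $\eta=L^{-\beta^2/C_0^2}$. The loss in (11) is then polynomially small.

Part 2 also covers a uniformly random subset of $Q$ of fixed size $k$, as in the simulations of [1]. Take $p=k/|Q|$. Failure is an increasing event and $\Pr\{|\Theta|\ge k\}\ge1/2$, so the failure probability at most doubles.

## IV. Performance Evaluation

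We evaluate the criterion by proving a converse. Its first part requires no assumption on the coherence.

**Lemma 4:** Let the pattern be tight, with $L\ge2P$ and $0<p<P/L$. For every $F$ and every $0<\eta\le1$,
$$\Pr\{\lambda_{\min}(\mathbf G_\Delta)\ge f(\alpha_0)+\eta\}\le\frac{48}{\eta^2\sqrt{pL}} .$$

*Proof:* Adding taps cannot increase the smallest eigenvalue, so we may assume $F=\emptyset$. Put $\lambda_*=f(\alpha_0)$, $\epsilon=\eta/2$, $\lambda=\lambda_*+\epsilon$ and $k=|\Delta|$.

Let $\mathcal G$ consist of the empty set and all sets $\Delta$ with $\lambda_{\min}(\mathbf G_\Delta)\ge\lambda+\epsilon$. This family is closed under taking subsets. If $\lambda>1$, it contains only the empty set, whose probability is at most $e^{-pL}$. So assume $\lambda\le1$.

For $\Delta\in\mathcal G$, put $R=(\mathbf G_\Delta-\lambda\mathbf I)^{-1}$. For $j\notin\Delta$, define the Schur complement
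$$\sigma_j(\Delta)=1-\lambda-\mathbf G_{j\Delta}R\,\mathbf G_{\Delta j}.$$
Since $\|\mathbf\Phi_\Delta R\mathbf\Phi_\Delta^H\|\le1+\lambda/\epsilon$, we have $\sigma_j(\Delta)\ge-2/\epsilon$.

Tightness gives $\sum_{j\notin\Delta}\mathbf G_{\Delta j}\mathbf G_{j\Delta}=\Lambda\mathbf G_\Delta-\mathbf G_\Delta^2$. Therefore
$$\sum_{j\notin\Delta}\sigma_j(\Delta)=L(1-\lambda)-k(\Lambda-2\lambda)-\lambda(\Lambda-\lambda)\operatorname{tr}R. \tag{15}$$
For $j\in\Delta$ we have $\sigma_j(\Delta\setminus j)=1/R_{jj}$. By Cauchy–Schwarz,
$$\sum_{j\in\Delta}\sigma_j(\Delta\setminus j)\ge k^2/\operatorname{tr}R, \tag{16}$$
where both sides are read as zero for $k=0$.

With $\kappa^2=(1-p)/p$, any function $\psi$ satisfies
$$\kappa^2\,\mathbb E\sum_{j\in\Delta}\psi(j,\Delta\setminus j)=\mathbb E\sum_{j\notin\Delta}\psi(j,\Delta).$$
Taking $\psi(j,\Delta)=1_{\mathcal G}(\Delta\cup j)$ gives
$$\mathbb E\sum_{j\notin\Delta}\big(1_{\mathcal G}(\Delta)-1_{\mathcal G}(\Delta\cup j)\big)=\mathbb E\big[1_{\mathcal G}\,(L-k/p)\big]\le\sqrt{L/p}.$$
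Taking $\psi(j,\Delta)=1_{\mathcal G}(\Delta\cup j)\sigma_j(\Delta)$ then gives
$$\mathbb E\Big[1_{\mathcal G}\Big(\kappa^2\sum_{j\in\Delta}\sigma_j(\Delta\setminus j)-\sum_{j\notin\Delta}\sigma_j(\Delta)\Big)\Big]\le\frac2\epsilon\sqrt{L/p}.$$

By (15), (16) and the arithmetic–geometric mean inequality, the inner expression is at least $ck-L(1-\lambda)$, where
$$c=2\kappa\sqrt{\lambda(\Lambda-\lambda)}+\Lambda-2\lambda\in[0,3/p].$$
Replacing $k$ by $pL$ costs at most $3\sqrt{L/p}$ in expectation. Hence
$$\Pr(\mathcal G)\,\big(g(\lambda)^2-1\big)\le\frac4{\epsilon\sqrt{pL}},\qquad g(\lambda)=\sqrt{(1-p)\lambda}+\sqrt{p(\Lambda-\lambda)}. \tag{17}$$

The function $g$ is concave, and direct substitution gives $g(\lambda_*)=1$. Put $x=\sqrt{p(\Lambda-1)}\ge\sqrt p$. Since $p\le1/2$, we have $1-\sqrt{1-p}\le x/2$. Thus $g(1)-1\ge x/2$ and $1-\lambda_*\le2(1-\sqrt{\lambda_*})\le3x$.

Concavity now gives $g(\lambda)\ge1+\epsilon/6$. By (17), $\Pr(\mathcal G)\le12/(\epsilon^2\sqrt{pL})$. ∎

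**Theorem 2:** Let the pattern be tight, with $L\ge2P$ and $0<p<P/L$. Suppose that $\|\mathbf G_F\|\le2$ and that $\eta\in[1/L,1/4]$ satisfies (4). Put $D=1-\lambda_{\min}(\mathbf G_F)$. Then
$$\big|\lambda_{\min}(\mathbf G_\Delta)-f(\max\{D,\alpha_0\})\big|\le3\eta$$
with probability at least $1-2/L-48/(\eta^2\sqrt{pL})$.

*Proof:* Put $a=\max\{D,\alpha_0\}$, so that (12) holds. The lower bound is trivial if $f(a)\le2\eta$. Otherwise it follows from the proof of Theorem 1.

For the upper bound, first suppose that $D<\alpha_0+2\eta$. Then $f(\alpha_0)\le f(a)+2\eta$, and Lemma 4 applies.

Now suppose that $D\ge\alpha_0+2\eta$, and use (13) with $\alpha=D-\eta$. The block on $F$ has a negative eigenvalue, so $n_+(Z)<|\Delta|$. The same is true of $Z_\alpha-(\alpha\eta/2)\mathbf I\preceq Z$. The converse in Lemma 2, together with (14), gives
$$\lambda_{\min}(\mathbf G_\Delta)\le\lambda(\alpha,-\alpha\eta/2)\le f(D)+3\eta .\qquad\blacksquare$$

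Letting $\eta$ be an arbitrarily small constant gives the following consequence.

**Corollary 1:** Consider tight patterns with $L\ge2P$, $P\to\infty$ and $\ln(1/\mu)/\sqrt{\ln L}\to\infty$. Let $F=\emptyset$ and $p=S/L$, where $S/P$ is fixed in $(0,1)$. Then, in probability,
$$\lambda_{\min}(\mathbf G_\Delta)-\Big(\sqrt{1-S/L}-\sqrt{S/P-S/L}\Big)^2\longrightarrow0 .$$

Such patterns are easy to find. Suppose that $L$ divides $N$ and all pilots are multiples of $N/L$. The rows of $\mathbf\Phi$ then come from the $L$-point DFT matrix, so the pattern is tight. For a uniformly random pattern of this kind, Hoeffding's inequality [21] gives $\mu\le4\sqrt{\ln L/P}$ with probability at least $1-4L^{-3}$. The coherence condition therefore holds when $P\ge L^\beta$ for a fixed $\beta>0$.

For example, take the ratios $P/L=1/2$ and $S/L=1/10$ used in [1], and let $L$ grow. The smallest eigenvalue tends to $0.4$, so the worst-case noise gain tends to $2.5$. In the same limit, $\lambda_{\mathbb W}$ is negative for every pattern.

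Only Lemma 1 uses the Toeplitz structure. Theorem 2 and Corollary 1 thus hold for all unit-norm tight frames that meet their hypotheses. In particular, Corollary 1 covers equiangular tight frames with $L\ge2P$, because these have $\mu\le P^{-1/2}$ and $L\le P^2$.

## V. Conclusion

We have extended the error bound of [1] to channels with both fixed and random taps, still assuming correct support recovery. For fixed taps alone, the new bound is never worse. For random taps and tight patterns of small coherence with $L\ge2P$, it is asymptotically exact and applies up to any fixed fraction of $P$ below one. In that regime, Lemma 4 shows that no further reduction of the coherence can improve a tight pattern to first order.

The constant $C_0$ is large, so the results on random taps concern large systems, and no simulations are reported. We have not shown that the bound is exact for patterns that are not tight, or that such patterns cannot perform better.
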